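# A Short Proof of Uniform Feasibility for Contextual Programs with Expected-Value Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rahimian and Pagnoncelli showed that, with high probability, every feasible solution of a tightened nearest-neighbor approximation of a contextual expected-value-constrained program is feasible for the true program, for all contexts at once. We give a short direct proof. Once the observed features are fixed, any failure of feasibility forces one of finitely many sub-Gaussian averages to be large, and a union bound finishes the argument. No uniform consistency theorem and no partition into level sets is needed. The resulting bound is sharper than the original one and requires one assumption fewer.

**Keywords:** Expected-value constraints, Contextual optimization, Nearest neighbors, Finite-sample feasibility

## 1 Introduction

In a contextual stochastic program, the decision maker observes a feature vector before acting, and the constraints are expectations conditional on that vector. These expectations can be estimated by averaging over the $k$ nearest neighbors (kNN) of the observed vector in a dataset. The main theorem of Rahimian and Pagnoncelli [11, Theorem 2] states that, if the estimated constraints are slightly tightened, then with high probability they imply the true ones for every decision and every context.

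The proof in [11] has three layers. It imports a uniform concentration inequality for kNN regression from Bertsimas and McCord [2, Lemma 10], and deduces the result for finitely many decisions. It then reduces the general case to the finite one by slicing the decision set into level sets of each constraint and building a net for every tuple of slices, as Luedtke and Ahmed [8] did for a chance constraint.

Another route is to combine a fixed net of decisions, as in Wang and Ahmed [12], with a sup-norm bound for kNN regression [2, 3, 7]. This still rests on a uniform consistency theorem. It also pays the discretization error twice, once in the estimated constraint and once in the true one, so it needs a finer net than the bound in [11] provides for.

Our contribution is a proof with a single layer. We choose the net *after* conditioning on the features, and we choose it *inside* the set of decisions that nearly violate a constraint. Every net point then has a small mean by construction, so the true constraint is never compared at two different decisions and the level sets are not needed. The distance to the neighbors is controlled by one random test point, with no covering of the feature space and no uniform law of large numbers. The argument treats finite and infinite decision sets together. It also removes from the bound a factor that is exponential in the number of constraints.

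The individual tools are not new. Conditioning on the features and taking a union bound over neighbor configurations is standard in kNN regression; see [6], [4, Chapter 12], and [3, 7]. A union bound over the infeasible points of a finite set appears in [8]. The test point in Lemma 1 is the usual first-moment device for random coverings. The packing bound in Lemma 2 is known (see [10]), and we prove it by the volume argument of Danzer and Grünbaum [5].

When neighbors are defined by an $\ell_p$-norm with $p\in\{1,2,\dots,\infty\}$, the only result we quote, beyond basic probability, is the number of regions cut out by hyperplanes. For noninteger $p$, a general counting theorem for definable sets takes its place.

Section 2 describes the problem. Section 3 states and proves the guarantees, and Section 4 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\mathcal N_r(x)$ for the open ball of radius $r$ about $x$. The feature space $\mathbb R^{d_x}$ carries an $\ell_p$-norm, $1\le p\le\infty$, and the decision space $\mathbb R^{d_u}$ carries any norm. Balls, diameters, and Lipschitz constants refer to these norms. A centered random variable $Z$ is sub-Gaussian with variance proxy $\sigma^2$ if $\mathbb E[e^{sZ}]\le e^{s^2\sigma^2/2}$ for all real $s$. By Markov's inequality, the average $\bar Z$ of $k$ independent such variables satisfies
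$$
P\{\bar Z\ge a\}\le \exp\{-ka^2/(2\sigma^2)\},\qquad a>0. \tag{1}
$$

## 2 Contextual Expected-Value-Constrained Programming

### 2.1 The True Problem

Let $(X,Y)$ be a random vector in $\mathcal X\times\mathcal Y\subset\mathbb R^{d_x}\times\mathbb R^{d_y}$ with distribution $P$. Let $\mathcal U\subset\mathbb R^{d_u}$ be the set of decisions, and let $G_t(u,y)$, $t\in\mathcal T$, be finitely many constraint functions, each measurable in $y$. Put
$$
m_t(u;x):=\mathbb E[G_t(u,Y)\mid X=x].
$$
Given a context $x$ and a target $\epsilon$, the true problem minimizes a deterministic objective over
$$
\mathcal U_\epsilon(x):=\{u\in\mathcal U\mid m_t(u;x)\ge\epsilon,\ t\in\mathcal T\}.
$$

### 2.2 The Data-Driven Approximation

Let $(X^i,Y^i)$, $i\in[n]$, be independent copies of $(X,Y)$, with joint distribution $P^n$, and let $1\le k\le n-1$. We denote by $S(x)\subset[n]$ the indices of the $k$ features nearest to $x$. Ties are broken by one random ordering of the observations, independent of the data and used for all $x$. After conditioning on this ordering and relabeling, we may assume that the smaller index wins a tie.

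For a target $\alpha>\epsilon$, the approximate problem has the feasible region
$$
\mathcal U_{n,\alpha}(x):=\Big\{u\in\mathcal U\ \Big|\ \frac1k\sum_{i\in S(x)}G_t(u,Y^i)\ge\alpha,\ t\in\mathcal T\Big\}.
$$
Our aim is to bound the failure probability
$$
\pi_n:=1-P^n\{\mathcal U_{n,\alpha}(x)\subseteq\mathcal U_\epsilon(x)\ \ \forall x\in\mathcal X\}.
$$

## 3 Finite Dataset Guarantees

We state the results in Section 3.1 and prove them in Section 3.2. The constants $\theta,\vartheta,N,\sigma,L$ below are positive.

**Assumption 1.** *The set $\mathcal U$ is nonempty and compact, with diameter at most $\theta$.*

**Assumption 2.** *The set $\mathcal X\subset[0,1]^{d_x}$ is compact, and $P\{X\in\mathcal N_r(x)\}\ge\min\{1,\vartheta r^{d_x}\}$ for all $x\in\mathcal X$ and $r>0$.*

**Assumption 3.** *For all $t\in\mathcal T$ and $u\in\mathcal U$, the function $m_t(u;\cdot)$ is $N$-Lipschitz. For every $x\in\mathcal X$, conditionally on $X=x$, the variable $G_t(u,Y)-m_t(u;x)$ is sub-Gaussian with variance proxy $\sigma^2$.*

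**Assumption 4.** *For all $t\in\mathcal T$ and $y\in\mathcal Y$, the function $G_t(\cdot,y)$ is $L$-Lipschitz.*

These are Assumptions 1, 2, 3, and 5 of [11]. The boundedness assumption made there is not used. In [11], the lower bound in Assumption 2 is printed without the truncation at 1, which is needed for it to be satisfiable at large $r$. Requiring the bound only for small $r$ gives the same assumption with a smaller $\vartheta$.

### 3.1 Main Results

For a margin $\kappa>0$, define
$$
q:=\vartheta\Big(\frac{\kappa}{4N}\Big)^{d_x},\qquad
\Delta_n(\kappa):=\begin{cases}q^{-1}e^{k-nq/2},&q<1,\\ 0,&q\ge1.\end{cases}
$$
Also let $H_n:=Cn^{bd_x}$, where $b$ and $C$ are the following constants of the norm on $\mathbb R^{d_x}$:

- If $p\in\{2,\infty\}$, then $b=2$ and $C=1$.
- If $p$ is any other integer, then $b=p+3$ and $C=1$.
- Otherwise, $b=2$ and $C=C(p,d_x)$ is supplied by Lemma 3.

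**Theorem 1.** *Under Assumptions 1–3, if $\mathcal U$ is finite and $\kappa=\alpha-\epsilon$, then*
$$
\pi_n\le\Delta_n(\kappa)+|\mathcal T|\,|\mathcal U|\,H_n\exp\Big\{-\frac{k\kappa^2}{8\sigma^2}\Big\}.
$$

**Theorem 2.** *Under Assumptions 1–4, if $\lambda>0$ and $0<\kappa\le\alpha-\epsilon-\lambda$, then*
$$
\pi_n\le\Delta_n(\kappa)+|\mathcal T|\Big\lceil\Big(\frac{2L\theta}{\lambda}\Big)^{d_u}\Big\rceil H_n\exp\Big\{-\frac{k\kappa^2}{8\sigma^2}\Big\}.
$$

Substituting the value of $k$ used in [11] gives both theorems of that paper. The symbols $\mathcal O(1)$ there absorb $c,\gamma,\vartheta,N$ and a constant of the norm on the feature space, and we use them in the same way.

**Corollary 1** ([11, Theorems 1 and 2])**.** *Let $k=\lceil cn^\gamma\rceil\le n-1$, where $c>0$ and $\gamma\in(0,1)$. There are quantities of the form*
$$
A(\kappa)=\max\Big\{\Big(\frac{\mathcal O(1)\sqrt{d_x}}{\kappa}\Big)^{d_x},\ \mathcal O(1)\Big(\frac{\mathcal O(1)}{d_x}\Big)^{d_x}\Big\},
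$$
$$
B_n(\kappa)=\min\Big\{\mathcal O(1)\big(\mathcal O(1)\kappa\big)^{2d_x},\ \mathcal O(1)\frac{n^{\gamma-1}\kappa^2}{\sigma^2}-\mathcal O(1)d_x\frac{\log n}{n}\Big\}
$$
*such that the following hold whenever $n\ge2d_x$ and $n\ge\mathcal O(1)(\mathcal O(1)/\kappa)^{d_x/(1-\gamma)}$.*

*(a) Under Assumptions 1–3, if $\mathcal U$ is finite and $\kappa=\alpha-\epsilon$, then*
$$
\pi_n\le|\mathcal T||\mathcal U|A(\kappa)e^{-nB_n(\kappa)}.
$$

*(b) Under Assumptions 1–4, if $\lambda>0$, $0<\beta<\alpha-\lambda-\epsilon$, and $\kappa=\alpha-\lambda-\epsilon-\beta$, then*
$$
\pi_n\le|\mathcal T|\Big\lceil\frac1\beta\Big\rceil^{|\mathcal T|}\Big\lceil\Big(\frac{2L\theta}{\lambda}\Big)^{d_u}\Big\rceil A(\kappa)e^{-nB_n(\kappa)}.
$$
*This remains true with the factor $\lceil1/\beta\rceil^{|\mathcal T|}$ deleted, and then also for $\beta=0$.*

The two conditions on $n$ are those of [11, Lemma 1 and Corollary 1].

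**Remark 1.** *The exponent $B(\kappa)$ in [11] is obtained by minimizing the second entry of $B_n(\kappa)$ over $n$. Hence $B(\kappa)\le B_n(\kappa)$, and Corollary 1 implies the bounds as printed there. We keep the dependence on $n$ because that entry tends to zero, so its infimum is not positive.*

*The decay is exponential in $k$, and this order cannot be improved. Take the single constraint $G(u,y)=y$, with $Y\sim\mathrm N(\epsilon-1,1)$ independent of $X$. Then $\mathcal U_\epsilon(x)$ is empty, while $\mathcal U_{n,\alpha}(x)=\mathcal U$ whenever a $\mathrm N(\epsilon-1,1/k)$ variable is at least $\alpha$. Thus $\pi_n\ge\exp\{-(1+o(1))k(\alpha-\epsilon+1)^2/2\}$ as $k\to\infty$.*

### 3.2 Proofs

We use three geometric lemmas, none of which involves the responses or the constraints. The first shows that all neighbors are close.

**Lemma 1.** *Under Assumption 2, with probability at least $1-\Delta_n(\kappa)$,*
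$$
\|X^i-x\|<\frac{\kappa}{2N}\qquad\text{for all }x\in\mathcal X\text{ and }i\in S(x). \tag{2}
$$

*Proof.* Let $r=\kappa/(4N)$. Draw one more feature $X$, independent of the data, and let $J$ count the indices $i$ with $X^i\in\mathcal N_r(X)$.

If (2) fails for a dataset, then some ball $\mathcal N_{2r}(x)$, $x\in\mathcal X$, contains fewer than $k$ of its features. With probability at least $\min\{1,q\}$, the point $X$ falls in $\mathcal N_r(x)$. In that case $\mathcal N_r(X)\subseteq\mathcal N_{2r}(x)$, so $J<k$. Therefore
$$
\min\{1,q\}\,P^n\{(2)\text{ fails}\}\le P^{n+1}\{J<k\}.
$$
Given $X$, the count $J$ is binomial with $n$ trials and success probability at least $\min\{1,q\}$. If $q\ge1$, the right side is zero. Otherwise, it is at most
$$
2^k\,\mathbb E[2^{-J}]\le2^k(1-q/2)^n\le e^{k-nq/2}.\qquad\square
$$

The second lemma gives every set of decisions a small net made of its own points.

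**Lemma 2.** *Suppose that Assumption 1 holds, and let $h>0$. Every $F\subseteq\mathcal U$ has a subset $Z$ with $|Z|\le\lceil(2\theta/h)^{d_u}\rceil$ such that each point of $F$ is at distance at most $h$ from a point of $Z$.*

*Proof.* If $h\ge\theta$, at most one point is needed. Let $h<\theta$, and let $Z\subseteq F$ have pairwise distances greater than $h$. Let $V$ be the convex hull of $\mathcal U$, which has diameter at most $\theta$, and put $s=h/(\theta+h)$.

The sets $(1-s)z+sV$, $z\in Z$, lie in $V$. They are disjoint, since a point common to two of them would give $\|z-z'\|\le s\theta/(1-s)=h$. Comparing volumes in the affine hull of $V$, we obtain
$$
|Z|\le s^{-d_u}=(1+\theta/h)^{d_u}\le(2\theta/h)^{d_u}.
$$
A maximal such $Z$ has the required property. $\square$

The third lemma counts the neighbor sets. We recall two facts, the second of which is used only for noninteger $p$.

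**Fact 1** ([9, Section 6.1])**.** *For $n,m\ge2$, any $n$ affine functions on $\mathbb R^m$ have at most $\sum_{j=0}^m\binom nj\le n^m$ sign patterns with no zero entry.*

**Fact 2** ([13] and [1, Theorem 1.1])**.** *Let $\Phi\subseteq\mathbb R^a\times\mathbb R^m$ be first-order definable from $+,\cdot,<,\exp$, and real constants. There is a constant $C$, depending only on $\Phi$, such that for all $n\ge1$ and $w_1,\dots,w_n\in\mathbb R^a$, at most $Cn^m$ sets have the form $\{i\mid(w_i,v)\in\Phi\}$ with $v\in\mathbb R^m$.*

**Lemma 3.** *For any $X^1,\dots,X^n$, the family $\mathcal S:=\{S(x)\mid x\in\mathcal X\}$ has at most $H_n$ members.*

*Proof.* Let $D_i(x)=\|x-X^i\|^p$, omitting the power if $p=\infty$. Choose one context for each member of $\mathcal S$. For a small enough $\delta>0$, at each of these finitely many contexts the numbers $D_i(x)+\delta i$ are distinct and ordered as the neighbors are. Hence every member of $\mathcal S$ has the form
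$$
\{i\in[n]\mid D_i(x)+\delta i-s<0\} \tag{3}
$$
for some $(x,s)$ at which none of the $n$ expressions vanishes.

For $p=2$, these expressions are affine in $(x,\|x\|^2-s)$, so Fact 1 gives $|\mathcal S|\le n^{d_x+1}\le H_n$. The other norms are also handled through (3).

- *Integer $p$.* The coordinates of the $X^i$ cut $\mathbb R^{d_x}$ into at most $(n+1)^{d_x}$ boxes. On each box, the expressions are affine in $s$ and the monomials $x_l^j$, $l\in[d_x]$, $j\in[p]$. Fact 1 gives $|\mathcal S|\le(n+1)^{d_x}n^{pd_x+1}\le n^{(p+3)d_x}$.
- *$p=\infty$.* The set (3) is the intersection of the $2d_x$ sets $\{i\mid\pm X^i_l+\delta i<s\pm x_l\}$. Each is a nonempty initial segment of a fixed ordering of $[n]$, so $|\mathcal S|\le n^{2d_x}$.
- *Noninteger $p$.* The function $|\cdot|^p$ is definable from $\exp$. Fact 2, with $w_i=(X^i,\delta i)$ and $v=(x,s)$, gives $|\mathcal S|\le Cn^{d_x+1}\le H_n$. $\square$

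We now prove both theorems at once.

*Proof of Theorems 1 and 2.* For Theorem 1, put $K=|\mathcal U|$ and $\lambda=0$. For Theorem 2, put $K=\lceil(2L\theta/\lambda)^{d_u}\rceil$. In both cases $\alpha-\lambda\ge\epsilon+\kappa$.

Condition on features $X^1,\dots,X^n$ that satisfy (2). The family $\mathcal S$ is now fixed. The responses are independent, and $Y^i$ has the distribution of $Y$ given $X=X^i$. For $S\in\mathcal S$ and $t\in\mathcal T$, define
$$
g_{S,t}(u):=\frac1k\sum_{i\in S}G_t(u,Y^i),\qquad
\bar g_{S,t}(u):=\frac1k\sum_{i\in S}m_t(u;X^i),
$$
$$
F_{S,t}:=\{u\in\mathcal U\mid\bar g_{S,t}(u)\le\epsilon+\kappa/2\}.
$$
For Theorem 1, let $Z_{S,t}=F_{S,t}$. For Theorem 2, let $Z_{S,t}\subseteq F_{S,t}$ be given by Lemma 2 with $h=\lambda/L$. Each set $Z_{S,t}$ has at most $K$ points and does not depend on the responses.

Suppose that $u\in\mathcal U_{n,\alpha}(x)\setminus\mathcal U_\epsilon(x)$ for some $x$. Put $S=S(x)$, and choose $t$ with $m_t(u;x)<\epsilon$. By (2) and Assumption 3,
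$$
\bar g_{S,t}(u)\le m_t(u;x)+\kappa/2<\epsilon+\kappa/2,
$$
so $u\in F_{S,t}$. Let $z$ be a point of $Z_{S,t}$ nearest to $u$. Since $z=u$ in Theorem 1, and by Assumption 4 in Theorem 2,
$$
g_{S,t}(z)\ge g_{S,t}(u)-\lambda\ge\alpha-\lambda\ge\epsilon+\kappa.
$$
But $z$ also belongs to $F_{S,t}$, and therefore
$$
g_{S,t}(z)-\bar g_{S,t}(z)\ge\kappa/2. \tag{4}
$$

Thus a failure at any context forces (4) for one of at most $H_n|\mathcal T|K$ fixed triples $(S,t,z)$. For each triple, the left side of (4) is an average of $k$ independent sub-Gaussian variables with variance proxy $\sigma^2$. By (1) and the union bound, the conditional failure probability is at most $H_n|\mathcal T|K\exp\{-k\kappa^2/(8\sigma^2)\}$. Integrating over the features and adding the probability $\Delta_n(\kappa)$ from Lemma 1 completes the proof. $\square$

The failure event and the complement of (2) are projections of Borel sets, so they are measurable for the completion of $P^n$. The nets serve only to bound a conditional probability at fixed features, and need not be chosen measurably.

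*Proof of Corollary 1.* Take the second condition on $n$ to be $n\ge(4(c+1)/q)^{1/(1-\gamma)}$, which has the stated form. It gives $k\le(c+1)n^\gamma\le nq/4$. Since $q\ge q^2$ when $q<1$, and $\Delta_n(\kappa)=0$ otherwise, we have
$$
\Delta_n(\kappa)\le q^{-1}e^{-nq^2/4}.
$$
Moreover, $k\ge cn^\gamma$, and $n\ge d_x$ gives $H_n\le Cd_x^{-d_x}n^{(b+1)d_x}$. Set
$$
A(\kappa)=\max\Big\{\Big(\frac{4N\max\{1,2/\vartheta\}\sqrt{d_x}}{\kappa}\Big)^{d_x},\ 2Cd_x^{-d_x}\Big\},
$$
$$
B_n(\kappa)=\min\Big\{\frac{\vartheta^2}{4}\Big(\frac{\kappa}{4N}\Big)^{2d_x},\ \frac{cn^{\gamma-1}\kappa^2}{8\sigma^2}-(b+1)d_x\frac{\log n}{n}\Big\}.
$$
The first entry of $A(\kappa)$ is at least $2/q$. Hence both $\Delta_n(\kappa)$ and $H_n\exp\{-k\kappa^2/(8\sigma^2)\}$ are at most $\frac12A(\kappa)e^{-nB_n(\kappa)}$. With $K$ as in the preceding proof, Theorems 1 and 2 give
$$
\pi_n\le|\mathcal T|K\,A(\kappa)e^{-nB_n(\kappa)}.
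$$
All the claims follow, since $\lceil1/\beta\rceil^{|\mathcal T|}\ge1$ for $\beta>0$. $\square$

**Remark 2.** *The proof also avoids two difficulties in [11]. First, the finite set constructed there depends on $x$, whereas the finite-case theorem applied to it concerns one set common to all contexts. Our nets depend on $x$ only through $S(x)$, and the union bound accounts for this.*

*Second, the estimate $\lceil(\theta/v)^m\rceil$ for the size of an internal $v$-net in $\mathbb R^m$ [11, Fact 1] does not hold in general. For the vertices of an equilateral triangle in the Euclidean plane and $v=0.9\,\theta$, it gives two points where three are needed. We nevertheless obtain the factor $\lceil(2L\theta/\lambda)^{d_u}\rceil$, because our argument needs only radius $\lambda/L$ instead of $\lambda/(2L)$.*

## 4 Conclusions

Uniform feasibility of the kNN approximation follows from a one-sided union bound, provided that the net is chosen after the features are fixed and inside the set of nearly infeasible decisions. This recovers both feasibility theorems of [11], removes the parameter $\beta$ and the factor $\lceil1/\beta\rceil^{|\mathcal T|}$, and gives a bound for every $k<n$. The proof uses only that the sets $S(x)$ have $k$ elements, are determined by the features, index points close to $x$, and are few in number. It therefore applies to any other local averaging rule for which these properties can be verified.
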